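# Classification without a Margin: A Permanent Edge of Stability and a Universal Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) on neural networks often spends most of training at the edge of stability, where the sharpness stays near $2/\eta$. Existing convergence rates for classification describe a different situation. They assume a positive margin, so the curvature decays and the instability is transient. We remove the margin. We train linear networks of any depth $D\ge3$ and any widths on the population logistic loss of a halfspace, with a smooth input density that need not have any symmetry. We prove that GD with any sufficiently small constant step size and a vanishing perturbation sharpens until it reaches the edge of stability, and never leaves it. The sharpness converges to $2/\eta$ while the loss converges to zero. The cumulative loss is asymptotic to $\sqrt{\mu Bt}$, where $\mu$ and $B$ depend only on the input density on the decision boundary. For standard Gaussian inputs this equals $\sqrt{\pi t/12}$, whatever the step size, depth, widths, dimension or initialization. Gradient flow on the same networks has a better, depth-dependent exponent. We also show that the exponent $1/2$ is a barrier for bias-free ReLU networks on Gaussian inputs, under every step-size schedule that stays within a constant factor of the stability threshold.

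## 1 Introduction

When a neural network is trained by GD with step size $\eta$, the largest Hessian eigenvalue, called the sharpness, typically rises to $2/\eta$ and stays there while the loss keeps falling [1]. These two effects are known as progressive sharpening and the edge of stability (EoS). The standard explanation is *self-stabilization* [2]: oscillations in the sharp directions push the iterates toward lower curvature.

Tarmoun et al. [3] recently turned this mechanism into convergence rates for classification. They treat linear classifiers on symmetric data with a positive margin. There the curvature decays exponentially along the direction of progress, so the oscillations end and the asymptotic rate belongs to a stable phase. They leave open asymmetric data, deeper architectures, and the reference geometry appropriate to a network. Behind these lies a basic question:

> *Can self-stabilization hold a deep network at the edge of stability forever? If it can, how fast does the network learn?*

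We answer this question for classes that touch along their decision boundary. Sharpening then never ends, because a more confident classifier is more sensitive to the position of its boundary.

> **Without a margin, a deep linear classifier converges to zero loss while staying at the edge of stability. Its rate, including the leading constant, depends on the data and not on the depth or the step size.**

Our contributions are as follows.

1. We prove progressive sharpening, convergence of the sharpness to $2/\eta$, and convergence of the loss, over an infinite time horizon and with no assumption on the trajectory. Up to $d-1$ eigenvalues may sit at the edge together.
2. We find the exact asymptotics of the predictor and of the cumulative loss. Exactly half of that loss is due to the oscillations.
3. We prove that the resulting exponent cannot be improved by ReLU activations, depth or step-size tuning, as long as training stays within a constant factor of the stability threshold.

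Section 2 reviews related work. Sections 3 and 4 present the mechanism and the main theorem, and Section 5 applies it to the logistic loss. All proofs are in the appendices.

**Notation.** Norms are Euclidean or Frobenius, and $\hat x=x/\|x\|$. We write $f\lesssim g$ if $f\le Cg$, $f\asymp g$ if also $g\lesssim f$, and $f\sim g$ if $f/g\to1$. We set $x_\pm=\max(\pm x,0)$. The Hessian eigenvalues at $\theta$ are $\lambda_1(\theta)\ge\lambda_2(\theta)\ge\cdots$.

## 2 Related Work

| | Setting | Progressive sharpening | Instability | Rates |
|---|---|---|---|---|
| Damian et al. [2] | Abstract conditions | Assumed | Finite horizon | No |
| Wu et al. [4], Tarmoun et al. [3] | Classification with a margin | Not addressed | Transient | Yes |
| MacDonald et al. [5] | Least squares, near minimizers | Not addressed | Permanent if no minimizer is strictly stable | Yes |
| **This work** | Deep linear networks, no margin | Proved | Permanent for all small $\eta$ | Exact |

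**Self-stabilization.** The analysis of [2] and the central flows of [6] model the averaged trajectory at the edge. Recent derivations use perturbative expansions [7] or assume progressive sharpening [8]. Rigorous analyses of particular trajectories include the low-dimensional examples of [9, 10].

**Classification with large steps.** With a positive margin, linear logistic regression leaves the unstable phase in finite time [3, 4, 11]. The nonconvex result closest to ours is [12], which proves perpetual oscillation for a two-layer rank-one model on two data points in a vanishing-margin limit.

**Power laws and input sensitivity.** Liu et al. [13] observed that cross-entropy on peaked distributions decays inversely with the logit scale. They derived a $t^{-1/3}$ law for one layer, using gradient flow and an alignment ansatz. The link between sharpness and the input Jacobian is due to Ma and Ying [14], and MacDonald et al. [15] proposed it as a cause of progressive sharpening.

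**Relationship to [3].** We borrow from [3] the idea of charging the growth of the oscillation to the curvature reduction that it causes. Here sharpening continually undoes that reduction, so the overshoot must also be bounded for all time. For this we adapt the coupling argument of Jin et al. [16]. The initial phase uses layer balance and alignment as in [17, 18].

## 3 Setup and Motivation

Let $\theta=(W_1,\dots,W_D)$, where $W_1$ has $d\ge2$ columns, $W_D$ is a row, and the hidden widths are arbitrary. The network computes $x\mapsto\langle w,x\rangle$ with $w=(W_D\cdots W_1)^\top$, and the objective is $\mathcal L(\theta)=L(w)$. We study

$$\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)+\xi_t,\tag{1}$$

where the $\xi_t$ are independent and uniform on the centered balls of radius $\tau_t=(\eta/(t+1))^\alpha$. The exponent $\alpha\ge7$ is arbitrary, so the perturbations have total length at most $2\eta^7$. They do not appear in the rates, but they cannot be omitted (Proposition 2).

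### 3.1 Warmup Example

Take the logistic loss with standard Gaussian inputs and labels $\operatorname{sign}\langle v,x\rangle$, where $\|v\|=1$. For $w=r(v+\omega)$ with $r$ large and $\omega\perp v$ small, there are constants $B,\mu>0$ with

$$L(w)\approx \frac Br+\frac\mu2\,r\|\omega\|^2 .$$

The first term comes from points close to the boundary, and the second from tilting the boundary.

Now take width one, with $W_1=Rv^\top$ and the other $k=D-1$ layers equal to $a$. Then $r=Ra^k$, and the curvature for tilting $W_1$ is about $\mu a^k/R$. Gradient flow preserves $R=a$, so this curvature is $\mu a^{D-2}$. It decays for $D=1$, stays constant for $D=2$, and diverges for $D\ge3$. From depth three on, no step size is small enough to remain stable.

### 3.2 Layer Decomposition and Coupled Dynamics

For general widths, let $U=v^\perp$ and $\phi=(W_2,\dots,W_D)$, and set

$$q=(W_D\cdots W_2)^\top,\quad b=\|q\|,\quad a=\|\phi\|/\sqrt k,\quad u=W_1v,\quad R=\|u\|,\quad Z=W_1\Pi_U .$$

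Then $w=r(v+\omega)$ with $r=\langle u,q\rangle$ and $\omega=Z^\top q/r$. The reference geometry is the cone of aligned networks

$$\mathcal M=\{W_1=Re_1v^\top,\ W_l=a\,e_le_{l-1}^\top\ (l\ge2)\ :\ R\ge a>0,\ \|e_l\|=1,\ e_D=1\}.$$

Call the two terms of the loss $L^\parallel$ and $L^\perp$. Near $\mathcal M$, one step gives

$$\Delta R^2\approx2\eta(L^\parallel+L^\perp),\qquad \Delta a^2\approx2\eta(L^\parallel-L^\perp),\qquad \eta\lambda_1\approx s:=\eta\mu a^k/R .\tag{2}$$

Thus $L^\parallel$ raises the sharpness, and the oscillation loss $L^\perp$ lowers it. If $s$ stays at $2$, then $a^2$ is negligible compared with $R^2$. The two losses must therefore agree on average, and (2) becomes a closed recursion from which $\eta$ and $D$ cancel.

## 4 Convergence Analysis

We isolate the properties of $L$ that the proof needs.

> **Assumption A (Valley without a Margin).** The function $L:\mathbb R^d\to(0,\infty)$ is smooth and convex, and the following hold for a unit vector $v$.
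>
> **A.1. Normal form.** For large $r$ and small $\omega\in U$,
> $$L(r(v+\omega))=L^\parallel+L^\perp,\qquad L^\parallel=\Psi(\omega,1/r)/r,\qquad L^\perp=r\,\Phi(\omega).$$
> Here $\Phi$ and $\Psi$ are smooth near the origin, $\Phi(0)=0$, $\nabla\Phi(0)=0$, $H:=\nabla^2\Phi(0)\succ0$, and $B:=\Psi(0,0)>0$.
>
> **A.2. Unique direction.** $L(w)\gtrsim\|w\|-\langle v,w\rangle$ for all $w$.

Let $\mu=\mu_1\ge\dots\ge\mu_{d-1}$ be the eigenvalues of $H$.

**Theorem 1 (Permanent edge of stability).** *Suppose Assumption A holds and $D\ge3$. Fix $\theta_0$ with $\mathcal L(\theta_0)\le L(0)$ and $\nabla\mathcal L(\theta_0)\ne0$. There is $\eta_0>0$ such that, for every $\eta\in(0,\eta_0]$, the iterates (1) satisfy the following with probability at least $1-\eta$.*

**I. Sharpening phase.** *There is a finite time $t_{\rm edge}$ such that $\eta\lambda_1(\theta_t)\le1.6$ for $t\le t_{\rm edge}$, and $\eta\lambda_1(\theta_{t_{\rm edge}})\ge1.4$.*

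**II. Edge phase.** *For all $t\ge t_{\rm edge}$ we have $1.3\le\eta\lambda_1(\theta_t)\le2+\eta$. As $t\to\infty$:*

1. ***Sharpness.*** *$\eta\lambda_i(\theta_t)\to2\mu_i/\mu$ for $i\le d-1$, and all other eigenvalues tend to zero. In particular, $\lambda_1(\theta_t)\to2/\eta$.*
2. ***Iterates.*** *The distance from $\theta_t$ to $\mathcal M$ stays bounded, $\|\hat w_t-v\|=O(t^{-1/2}\log^2t)$, and*
$$\|w_t\|\sim4\sqrt{Bt/\mu},\qquad \|W_1\|\sim(4\eta^2\mu Bt)^{1/4},\qquad \|W_l\|\asymp t^{1/(4D-4)}\quad(l\ge2).$$
3. ***Loss.*** *We have $t^{-1/2}\lesssim\mathcal L(\theta_t)\lesssim t^{-1/2}\log^4t$ and*
$$\sum_{j<t}\mathcal L(\theta_j)\sim\sqrt{\mu Bt}.$$
*Each of $L^\parallel$ and $L^\perp$ contributes asymptotically half of this sum.*

*The implicit constants in items 2 and 3 may depend on $\eta$.*

The condition on $\theta_0$ is the one used in [17]. It holds almost surely if the last layer starts at zero and the others are Gaussian, at any scale.

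From the same initialization, gradient flow has time-averaged loss of order $t^{-D/(D+2)}$ (Remark 1 in Appendix A). This exponent tends to $1$ with depth. Theorem 1 shows that the gain over $1/2$ disappears at every small constant step size. The layer balance that gradient flow conserves is lost too, since the first layer outgrows the others polynomially.

## 5 Instantiations of the Theory and Their Consequences

**Verification for the logistic loss.** Let $\ell(z)=\log(1+e^{-z})$ and $L(w)=\mathbb E\,\ell(y\langle w,x\rangle)$, with $y=\operatorname{sign}\langle v,x\rangle$.

**Proposition 1 (Logistic verification).** *Suppose $x$ has a Schwartz density $p$ that does not vanish identically on $U$. Then Assumption A holds with*

$$H=\int_Uxx^\top p(x)\,dx,\qquad B=\frac{\pi^2}6\int_Up(x)\,dx .$$

This covers finite mixtures of nondegenerate Gaussians with arbitrary means, and any bounded distribution smoothed by Gaussian noise. For $x\sim N(0,I_d)$ we have $H=I_U/\sqrt{2\pi}$. In that case $d-1$ eigenvalues converge to $2/\eta$, and

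$$\sum_{j<t}\mathcal L(\theta_j)\sim\sqrt{\frac{\pi t}{12}},\qquad \|w_t\|\sim\pi\sqrt{\frac{8t}3}.$$

**A speed limit for nonlinear networks.** Let $f_\theta(x)=W_D\,\varsigma(W_{D-1}\cdots\varsigma(W_1x))$, where $D\ge1$ and $\varsigma$ is the ReLU, a leaky ReLU or the identity. Let $\mathcal L=\mathbb E\,\ell(yf_\theta(x))$, with gradients computed by backpropagation. Define the Gauss–Newton sharpness

$$\lambda^{\rm GN}(\theta)=\lambda_{\max}\big(\mathbb E[\ell''(f)\nabla_\theta f\,\nabla_\theta f^\top]\big).$$

**Theorem 2 (Speed limit).** *Let $x\sim N(0,I_d)$, and let $y\in\{\pm1\}$ be any label taking both values with positive probability. Let $\theta_{t+1}=\theta_t-\eta_t\nabla\mathcal L(\theta_t)+\xi_t$, with arbitrary $\eta_t\ge0$ and $\sum_t\|\xi_t\|<\infty$. Suppose that, for some $K$ and all large $t$,*

$$\eta_t\lambda^{\rm GN}(\theta_t)\le K,\qquad \eta_t\|\nabla\mathcal L(\theta_t)\|^2\le K\mathcal L(\theta_t).\tag{3}$$

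*Then $\limsup_{t\to\infty}\sqrt t\,\mathcal L(\theta_t)>0$.*

Both conditions in (3) say that training is at most a constant factor beyond the edge. By the descent lemma, the second holds whenever $\eta_t$ times the curvature along the step is bounded. Constant-step GD in Theorem 1 therefore reaches, without tuning, an exponent that no such schedule can improve.

**The perturbation is necessary.** Simultaneous updates feed energy into the self-stabilization cycle. As a result, exact GD fails to settle even from a generic starting point.

**Proposition 2 (Exact GD).** *Take the logistic loss of Proposition 1 with $x\sim N(0,I_2)$, and let $D\ge3$, all widths be one, and $\xi_t=0$. For every sufficiently small $\eta$, the initializations for which items 1–3 of Theorem 1 hold form a Lebesgue-null set.*

## 6 Conclusion

With a margin, self-stabilization ends an initial instability. Without one, it governs a deep linear network for all time and sets its rate of convergence. Our results concern the population loss. A finite separable sample has a small positive margin, and we do not determine how long the law persists in that case. It also remains open whether ReLU networks attain the limit of Theorem 2.

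## References

[1] J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR 2021.

[2] A. Damian, E. Nichani, J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR 2023.

[3] S. Tarmoun, L. E. MacDonald, K. Emmanouilidis, Z. Xu, R. Vidal. Classification with large-step gradient descent: unifying self-stabilization and convergence rates. arXiv:2611.17459.

[4] J. Wu, P. L. Bartlett, M. Telgarsky, B. Yu. Large stepsize gradient descent for logistic loss. COLT 2024.

[5] L. E. MacDonald, H. Min, L. Palma, S. Tarmoun, Z. Xu, R. Vidal. Convergence rates for gradient descent on the edge of stability for overparametrised least squares. NeurIPS 2025.

[6] J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. ICLR 2025.

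[7] R. Berthier. The multiple timescales of gradient descent on the edge of stability. arXiv:2609.01034.

[8] Averaging principles for central flows at the edge of stability. arXiv:2612.30515.

[9] X. Zhu, Z. Wang, X. Wang, M. Zhou, R. Ge. Understanding edge-of-stability training dynamics with a minimalist example. ICLR 2023.

[10] L. Liu, Z. Zhang, S. Du, T. Zhao. A minimalist example of edge-of-stability and progressive sharpening. 2025.

[11] H. Wen, K. Wen, J. Teng. Tight transition time bounds for separable logistic regression at the edge of stability. arXiv:2610.01459.

[12] Understanding edge of stability in rank-1 linear models for binary classification. arXiv:2612.29835.

[13] Y. Liu, Z. Liu, C. Pehlevan, J. Gore. Universal one-third time scaling in learning peaked distributions. ICML 2026.

[14] C. Ma, L. Ying. On linear stability of SGD and input-smoothness of neural networks. NeurIPS 2021.

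[15] L. E. MacDonald, J. Valmadre, S. Lucey. On progressive sharpening, flat minima and generalisation. arXiv:2305.14683.

[16] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML 2017.

[17] Z. Ji, M. Telgarsky. Gradient descent aligns the layers of deep linear networks. ICLR 2019.

[18] S. Du, W. Hu, J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS 2018.

## Appendix Roadmap

- Appendix A proves Theorem 1.
- Appendix B verifies Assumption A for the logistic loss.
- Appendix C proves Theorem 2.
- Appendix D proves Proposition 2.

## A Proof of Theorem 1

### A.1 Setup and local estimates

Let $\mathcal T_\Gamma$ be the set of points within distance $\Gamma$ of $\mathcal M$. We use the following conventions.

- Constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend on $L$, the architecture, $\theta_0$ and $\alpha$. They do **not** depend on $\Gamma$ or $\eta$.
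- Estimates on $\mathcal T_\Gamma$ are asserted for $a$ above a threshold depending on $\Gamma$. They remain valid within distance $O(1)$ of such points.
- The symbol $o(1)$ denotes a quantity tending to zero as $a\to\infty$ with $\Gamma$ fixed, uniformly in $\eta\le1$.
- We write $\partial^j$ for the $j$th derivative in $\theta$. A prime denotes the next iterate, and $\Delta=\theta'-\theta$.

Let $A_l=W_{l+1}^\top W_{l+1}-W_lW_l^\top$. In one step the terms linear in the gradient cancel, so

$$\|A_l'-A_l\|\lesssim\|\Delta W_l\|^2+\|\Delta W_{l+1}\|^2+\|\theta\|\|\xi\|.\tag{4}$$

**Lemma 1 (Balance implies alignment).** *Let $j\in\{1,2\}$. If $\|A_l\|=O(1)$ for $j\le l<D$ and $a$ is large, then there are unit vectors $e_l$, with $e_D=1$, such that $W_l=a\,e_le_{l-1}^\top+O(1)$ for $j\le l\le D$.*

*Proof.* Write $W_D=a_De_{D-1}^\top$. Taking traces gives $a_D^2=a^2+O(1)$. Suppose inductively that $W_{l+1}^\top W_{l+1}=a^2e_le_l^\top+O(1)$. The same then holds for $W_lW_l^\top$. Hence $(I-e_le_l^\top)W_l=O(1)$ and $\|W_l^\top e_l\|^2=a^2+O(1)$. Let $e_{l-1}$ be the direction of $W_l^\top e_l$. Then $W_l$ has the stated form, and

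$$W_l^\top W_l=W_l^\top e_le_l^\top W_l+W_l^\top(I-e_le_l^\top)W_l=a^2e_{l-1}e_{l-1}^\top+O(1).\qquad\square$$

On $\mathcal T_\Gamma$ we have $\|Z\|\le\Gamma$, $R\ge(1-o(1))a$, $b\sim a^k$, $r\sim Rb$ and $\omega=o(1)$. Thus $L^\perp\asymp r\|\omega\|^2$ and $L^\parallel\sim B/r$. Write $g=-\nabla L(w)=g^\parallel v+g^\perp$. Differentiating the normal form gives

$$rg^\parallel=(1+o(1))\mathcal L,\qquad\langle w,g\rangle=L^\parallel-L^\perp+o(\mathcal L),\qquad g^\perp=-H\omega+O(\mathcal L/r).\tag{5}$$

Define the normalized tilt and its derivative by

$$\rho=\sqrt{\eta r}\,H^{1/2}\omega,\qquad J=\partial\rho,\qquad G=J^\top J,\qquad\Lambda=\lambda_{\max}(G).$$

Let $J_*$ be the part of $J$ acting on $(u,\phi)$, and let $\tilde s=\eta\mu b^2/r$. We use three small parameters:

$$\varepsilon^2=\eta L^\parallel/a^2,\qquad h^2=\eta\mathcal L/a^2,\qquad z=\|\eta\nabla\mathcal L\|/a .$$

Here $\varepsilon^2$ is the sharpening per step and $z$ is the oscillation amplitude. Note that $\|\rho\|^2\asymp\eta L^\perp\le a^2h^2$.

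**Lemma 2 (Local structure).** *On $\mathcal T_\Gamma\cap\{s\le3\}$ we have $h=o(1)$, and:*

*(a) $\eta\nabla\mathcal L=J^\top\rho+O(ah^2)$ and $\eta\nabla^2\mathcal L=G+O(h)$. Also $\partial J=O(1/a)$ and $\partial^j(\eta\mathcal L)=O(a^{2-j})$ for $j=3,4$.*

*(b) $JJ^\top=\tilde sH/\mu+J_*J_*^\top$, with $\|J_*\|=o(1)$ and $\tilde s\sim s$.*

*(c) If $s\ge1$, then $\chi:=\Lambda/s$ equals $1+o(1)$ and is locally Lipschitz with constant $o(1/a)$.*

*Proof.* Multilinearity and $R\gtrsim a$ give $\partial^jq=O(b/a^j)$ and $\partial^jr=O(r/a^j)$. Since $\|Z\|\le\Gamma\le a$ and $\eta r\asymp sR^2$, it follows that

$$\partial^j\omega=O(a^{1-j}/R),\qquad\partial^j\rho=O(a^{1-j})\qquad(j\ge0).$$

These bounds gain a factor $\Gamma/a$ when no derivative falls on $Z$. Hence $h=o(1)$ and $\|J_*\|=O(\Gamma/a)$. The $Z$-part of $J$ is $\dot Z\mapsto\sqrt{\eta/r}\,H^{1/2}\dot Z^\top q$, which proves (b).

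For (a), write

$$\eta\mathcal L=\tfrac12\|\rho\|^2+\eta r\Phi_3(\omega)+\eta L^\parallel,$$

where $\Phi_3$ vanishes to third order at $0$. The last term has $j$th derivative $O(a^{2-j}\varepsilon^2)$. The middle term has gradient $O(\eta r\|\omega\|^2/a)=O(ah^2)$ and Hessian $O(\eta r\|\omega\|/R^2+h^2)=O(h)$. The bounds on higher derivatives follow from those on $r$ and $\omega$, because $\Phi$ vanishes to second order.

For (c), note that $\tilde s/s=(b/a^k)/\langle\hat u,\hat q\rangle$. Both $b/a^k$ and $\langle\hat u,\hat q\rangle$ attain their maximum value $1$ on $\mathcal M$ and have Hessians $O(a^{-2})$. Their gradients on $\mathcal T_\Gamma$ are therefore $O(\Gamma/a^2)$. The derivative of $J_*J_*^\top/s$ is also $O(\Gamma/a^2)$. Now use (b) and the fact that $\lambda_{\max}$ is $1$-Lipschitz. $\square$

For $1\le s\le3$, the matrix $JJ^\top$ has a bounded inverse. We remove the oscillation from the iterate by setting

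$$J^+=J^\top(JJ^\top)^{-1},\qquad\bar\theta=\theta-J^+\rho,\qquad\sigma=s(\theta)\chi(\bar\theta)-2 .$$

The difference $\bar\theta-\theta$ is $O(ah)$, and its $(u,\phi)$-part is $o(ah)$. Hence both $\Lambda(\theta)$ and $\Lambda(\bar\theta)$ equal $2+\sigma+o(h)$, so $\sigma$ measures the excess sharpness.

Finally, write $Z=\hat qY^\top+E$ with $Y=Z^\top\hat q$. Let $Y_2$ be the part of $Y$ orthogonal to the top eigenspace of $H$, and let $Q=\|E\|^2+\|Y_2\|^2$.

**Lemma 3 (One step).** *Let $\eta$ be small, $\theta\in\mathcal T_\Gamma$, $s\le3$, $\mathcal L\le2L(0)$ and $R\|\xi\|\le a^2h^4$.*

*(a) We have $\|\Delta\|\le Cah\le1$, and*

$$R'^2-R^2=(2+o(1))\eta\mathcal L,\qquad a'^2-a^2=2\eta(L^\parallel-L^\perp)+o(\eta\mathcal L).\tag{6}$$

*(b) If $s\ge1$, then $h^2\asymp z^2+\varepsilon^2$ and $\|\bar\theta'-\bar\theta\|\lesssim ah^2$. Moreover,*

$$c\varepsilon^2-Cz^2\le\sigma'-\sigma\le C\varepsilon^2-cz^2,\tag{7}$$

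*and the same bounds hold for $\log(s'/s)$.*

*(c) If $s\ge1$, then*

$$z'^2-z^2\le(C\sigma_+-c\sigma_-)z^2+C\varepsilon h^2+o(h^3).\tag{8}$$

*(d) There is a constant $c_0>0$ such that, if $5/4\le s\le2+c_0$, then*

$$Q'-Q\le-c\|\Delta\phi\|^2+Ca^2h^4.\tag{9}$$

*Proof.* *Step 1: Norms.* By Lemma 2, $\Delta=-J^\top\rho+O(ah^2)$. This is $O(ah)=O(\sqrt\eta)$, and its $(u,\phi)$-part is $o(ah)$. By homogeneity, $-\langle u,\nabla_u\mathcal L\rangle=rg^\parallel$ and $-\langle\phi,\nabla_\phi\mathcal L\rangle=k\langle w,g\rangle$. Expanding the squares and using (5) gives (6).

*Step 2: Sharpness.* We have $az=\|J^\top\rho\|+O(ah^2)$ and $\|J^\top\rho\|^2\asymp\eta L^\perp$. So $z^2$ is comparable to $\eta L^\perp/a^2$ up to an error $o(h^2)$, and $h^2\asymp z^2+\varepsilon^2$. By (6),

$$\log(s'/s)=k\eta(L^\parallel-L^\perp)/a^2-\eta\mathcal L/R^2+o(h^2).$$

Since $k\ge2$ and $a^2/R^2\le1+o(1)$, this obeys the bounds in (7).

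Taylor expansion gives $\bar\theta'-\bar\theta=(I-J^+J)\Delta+O(ah^2)$. This is $O(ah^2)$ because $(I-J^+J)J^\top=0$. By Lemma 2(c), $\chi(\bar\theta)$ changes by $o(h^2)$, and (7) follows.

*Step 3: Amplitude.* Let $\gamma=\eta\nabla\mathcal L(\theta)$, $\bar G=G(\bar\theta)$ and $\nu=\|(2I-\bar G)\gamma\|/a$. Since $\rho(\bar\theta)=O(ah^2)$, Lemma 2(a) gives $\eta\nabla^2\mathcal L(\bar\theta)=\bar G+O(\varepsilon+h^2)$. For the midpoint $\theta_m=\theta+\Delta/2$ we have

$$\theta_m-\bar\theta=\tfrac12J^+(2I-JJ^\top)\rho+O(ah^2),\qquad(2I-\bar G)\gamma=J^\top(2I-JJ^\top)\rho+O(ah^2).$$

Thus $\|\theta_m-\bar\theta\|\lesssim a(\nu+h^2)$. The midpoint rule now gives

$$\gamma'=\gamma+\eta\nabla^2\mathcal L(\theta_m)\Delta+O(ah^3)=(I-\bar G)\gamma+O\big(ah(\varepsilon+h^2+\nu)\big).$$

Square this and use $Ch^2\nu\le c_1\nu^2+C'h^4$, with $c_1$ small:

$$z'^2-z^2\le a^{-2}\gamma^\top F(\bar G)\gamma+C\varepsilon h^2+Ch^4,\qquad F(\lambda)=(\lambda-2)\big(\lambda+c_1(\lambda-2)\big).$$

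The component of $\gamma$ in $\ker\bar G$ is $O(ah^2)$, so it contributes $O(h^4)$. The nonzero eigenvalues of $\bar G$ lie in $[c,\,2+\sigma+o(h)]$. On this interval the second factor of $F$ lies between positive constants. Hence $F\le C\sigma_+-c\sigma_-+o(h)$ there, which proves (8).

*Step 4: Residual weights.* Without the perturbation, $Z$ is updated to $\tilde Z=\hat q\tilde Y^\top+E$, where by (5)

$$\tilde Y=Y+\eta bg^\perp=(I-\tilde sH/\mu)Y+O(ah^2).$$

Here $\|Y\|\asymp\|\rho\|\lesssim1$. Next, $\Delta\phi=\eta\,\partial q^\top W_1g+O(\|\xi\|)$, and $W_1g=Eg^\perp+g^\parallel u+\hat q\langle Y,g^\perp\rangle$. The last two terms contribute $O(\eta\mathcal L/a)$ to $\Delta\phi$, so

$$\Delta\phi=b^{-1}\partial q^\top E(\tilde Y-Y)+O(ah^2).$$

Also $\tilde Y=\frac{\tilde s-1}{\tilde s}(\tilde Y-Y)+O(\|Y_2\|+ah^2)$ and $\|b^{-1}\partial q^\top E\|=o(1)$. Therefore

$$b^{-1}\partial q^\top E\tilde Y=\tfrac{\tilde s-1}{\tilde s}\Delta\phi+o(\|Y_2\|)+O(ah^2).$$

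We have $\|E'\|^2=\|\tilde Z\|^2-\|\tilde Z^\top\hat q'\|^2+O(a^2h^4)$ and $\hat q'-\hat q=b^{-1}(I-\hat q\hat q^\top)\partial q\,\Delta\phi+O(\|\Delta\phi\|^2/a^2)$. By convexity of the squared norm,

$$\begin{aligned}\|E'\|^2-\|E\|^2&\le-2\langle\tilde Z\tilde Y,\hat q'-\hat q\rangle+Ca^2h^4\\&\le-2\langle b^{-1}\partial q^\top E\tilde Y,\Delta\phi\rangle+o(\|\Delta\phi\|^2)+Ca^2h^4\\&\le-c\|\Delta\phi\|^2+o(\|Y_2\|^2)+Ca^2h^4 .\end{aligned}$$

For small $c_0$, the map $I-\tilde sH/\mu$ is a strict contraction off the top eigenspace of $H$. Since $Y'=\tilde Y+o(\|\Delta\phi\|)+O(\|\xi\|)$, we obtain

$$\|Y_2'\|^2\le(1-c)\|Y_2\|^2+o(\|\Delta\phi\|^2)+Ca^2h^4 .$$

Adding the last two estimates gives (9). $\square$

The hypothesis on $\xi$ holds automatically along (1) for small $\eta$. Indeed, $s\le3$ gives

$$\eta\mathcal L\gtrsim\eta/r\gtrsim\eta^2/R^2,\tag{10}$$

so $a^2h^4\gtrsim\eta^4/R^6$. As long as all earlier steps have length at most $1$, we have $R_t\lesssim1+t$ and hence $R_t\tau_t\lesssim\eta^7/R_t^6$.

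### A.2 Sharpening phase

Fix a large constant $a_*$. Let $t_{\rm edge}$ be the first $t$ with $a_{t+1}\ge a_*$ and $s_{t+1}\ge3/2$.

*Step 1: Descent and balance.* We show by induction that, for $t\le t_{\rm edge}+1$,

$$\mathcal L_t+\frac1{10\eta}\sum_{j<t}\|\Delta_j\|^2\le\mathcal L_0+\frac3\eta\sum_{j<t}\tau_j^2 .\tag{11}$$

If (11) holds at time $t$, then (4) gives $\|A_l\|=O(1)$ for all $l$. There are two cases.

- If $a_t<a_*$, then $\theta_t$ lies in a fixed compact set.
- If $a_t\ge a_*$, Lemma 1 gives $w=a^D(e_0+O(1/a))$. Assumption A.2 and the bounded loss then give $\|e_0-v\|\lesssim1/a$. So $R=a+O(1)$ and $\theta_t\in\mathcal T_{\Gamma_0}$, with $\Gamma_0$ independent of $a_*$.

Choose $a_*$ large in terms of $\Gamma_0$, and then $\eta$ small. For $t\le t_{\rm edge}$, compactness or Lemma 2 gives $\eta\nabla^2\mathcal L\preceq1.6I$ along the step. Using $\eta\nabla\mathcal L=\xi-\Delta$,

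$$\eta(\mathcal L'-\mathcal L)\le\langle\xi-\Delta,\Delta\rangle+0.8\|\Delta\|^2\le-0.1\|\Delta\|^2+3\|\xi\|^2 .$$

This closes the induction.

*Step 2: Finite entry time.* The gradient is bounded below on a fixed ball around $\theta_0$. Leaving that ball takes at least $c/\eta$ steps, each of length at least $c\eta$. By (11), $\mathcal L\le L(0)-c$ afterwards.

Where $\mathcal L<L(0)$ we have $q\ne0$. Also $\nabla L$ never vanishes, because $L$ is convex and does not attain its infimum. So $\nabla_{W_1}\mathcal L=q\nabla L^\top\neq0$ there. By compactness, every step with $a_t<a_*$ has length $\asymp\eta$. By (11) there are $O(1/\eta)$ such steps, and they change $R^4$ by $O(1)$ in total.

Every other step increases $R^4$ by at least $c\eta^2$, by (6) and (10). Hence

$$\eta^2t\lesssim1+R_t^4 .\tag{12}$$

Up to time $t_{\rm edge}$ we have $R_t\lesssim\eta^{-1/(k-1)}$, so $t_{\rm edge}$ is finite.

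*Step 3: Handoff.* At $t_{\rm edge}$ we have $a\asymp R\asymp\eta^{-1/(k-1)}$ and $s=3/2+o(1)$. With Lemma 2, this proves Part I. Since $s$ increases in this step, Lemma 3(b) gives $z\lesssim\varepsilon$ at time $t_{\rm edge}$.

### A.3 The iterates are never trapped above the edge

Define

$$\kappa=\log(R/\eta),\qquad\delta=(\eta/R)^{1+1/k}\kappa^2,\qquad N=\lceil16(\alpha+2)\kappa/\delta\rceil .$$

For $s\asymp1$ we have $a\asymp(R/\eta)^{1/k}$, $r\asymp R^2/\eta$ and $\varepsilon\asymp\delta\kappa^{-2}$. Call a time $j$ a *trap* if all of the following hold:

- $\theta_j\in\mathcal T_\Gamma$, $1\le s_j\le2.5$ and $(R_j/\eta)^4\ge(j+1)/\eta$;
- $\Lambda_j\ge2+\delta_j/2$ and $h_j\le\delta_j\kappa_j^{-5/4}$;
- $\theta_{j+1},\dots,\theta_{j+N_j+1}$ lie within distance $a_j\delta_j\kappa_j^{-5/4}$ of $\theta_j$.

**Lemma 4.** *For fixed $\Gamma$ and small $\eta$, with probability at least $1-\eta$ no time is a trap.*

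*Proof.* Condition on a point $\theta_j$ satisfying the first two conditions, and drop the index $j$. The ball in the third condition has radius at most $1$. On it, Lemma 2(a) gives

$$\|\eta\nabla^2\mathcal L-G(\theta)\|\le C\delta\kappa^{-5/4}\le1/(4N).$$

Let $e$ be a unit top eigenvector of $G$. The operator norm of $I-G$ is $m=\Lambda-1\ge1+\delta/2$. Fix the later perturbations and the part of $\xi_j$ orthogonal to $e$.

Suppose two values of $\langle\xi_j,e\rangle$ at distance $\zeta$ both produce a trap. The difference of the two trajectories starts as $\pm\zeta e$. It is then multiplied by $N$ matrices, each within $1/(4N)$ of $I-G$. In operator norm, their product differs from $(I-G)^N$ by at most

$$(m+1/(4N))^N-m^N\le m^N/2 .$$

Both trajectories remain in the ball, so $\zeta m^N/2\le2$. By Fubini's theorem, $j$ is a trap with probability at most

$$Cm^{-N}/\tau_j\le Ce^{-4(\alpha+2)\kappa}/\tau_j\le C\eta^2/(j+1)^2 .$$

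Summing over $j$ proves the lemma. $\square$

### A.4 Edge phase: invariance for all time

Assume from now on that there is no trap. We prove by induction that, for constants $M$ and $\Gamma$ chosen below and all $t\ge t_{\rm edge}$,

$$z_t\le M\delta_t,\qquad-0.6\le\sigma_t\le2\delta_t,\qquad\theta_t\in\mathcal T_\Gamma .\tag{13}$$

This holds at $t_{\rm edge}$. Suppose it holds up to time $T$.

Up to that time, $\mathcal L=L^\parallel h^2/\varepsilon^2\lesssim M^2\kappa^4/r$ is small, all parts of Lemma 3 apply, $R_t$ increases and $\delta_t$ decreases. Every $o(1)$ term is uniformly small once $\eta$ is small. The bound (12) persists, so $(R_t/\eta)^4\ge(t+1)/\eta$. Also, by (6),

$$0\le\log(R_{t+1}/R_t)\lesssim h_t^2 .\tag{14}$$

*Step 1: The amplitude bound.* Let $j\le T$ be the last time with $z_j\le\delta_j$. By (8), $z_{j+1}\le2\delta_j$.

For $j<t\le T$ we have $z_t>\delta_t\gg\varepsilon_t$, so (7) gives $\sigma_{t+1}-\sigma_t\le-cz_t^2$. Hence $\sum_{j<t\le T}z_t^2\lesssim1$. By (14), $R_{T+1}\lesssim R_j$, and so $\delta_j\lesssim\delta_{T+1}$.

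On this interval the last two terms of (8) are $o(\delta_jz_t^2)$. Thus $z_t^2$ does not increase when $\sigma_t\le-\delta_j$, and otherwise it increases by at most $C\delta_jz_t^2$. Since $\sigma_t$ starts below $2\delta_j$ and falls by $cz_t^2$ at each step, the times with $\sigma_t>-\delta_j$ satisfy

$$\sum z_t^2\le C\delta_j+M^2\delta_j^2\le C'\delta_j .$$

Therefore $z_{T+1}\le C''\delta_{T+1}$, with $C''$ independent of $M$ and $\Gamma$. Fix $M=\max(1,C'')$.

*Step 2: The upper bound on the sharpness.* Suppose that $\sigma_{T+1}>2\delta_{T+1}$. We construct a trap. Write $a,\delta,\kappa,N$ for the values at time $T$, and consider the window $\max(t_{\rm edge},T-3N)\le t\le T$.

By (14), $0\le\delta_t-\delta_{t+1}\lesssim\delta_t^3$, so $\delta_t^{-2}$ changes by $O(1)$ per step. Since $N\delta^2=o(1)$, the quantities $\delta_t,R_t,a_t,\kappa_t,N_t$ are constant on the window up to factors $1+o(1)$. Hence

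$$\sum\varepsilon_t^2\lesssim N\delta^2\kappa^{-4}\lesssim\delta\kappa^{-3}.$$

By (7), $\sigma_t\ge\delta$ throughout the window. In particular, the window starts after $t_{\rm edge}$. Summing (7) over it gives

$$c\sum z_t^2\le C\sum\varepsilon_t^2+2\delta_{T-3N}-2\delta_{T+1}\lesssim\delta\kappa^{-3}+N\delta^3\lesssim\delta\kappa^{-3}.$$

So some $j\in[T-3N,T-2N]$ has $z_j^2\lesssim\delta^2\kappa^{-4}$. By (8), $z_{t+1}^2-z_t^2\lesssim\delta h_t^2$. Hence $h_t\lesssim\delta\kappa^{-3/2}$ on $[j,T]$. On that interval, Lemma 3(b) gives

$$\|\theta_t-\theta_j\|\le\|\theta_t-\bar\theta_t\|+\sum_{j\le i<t}\|\bar\theta_{i+1}-\bar\theta_i\|+\|\bar\theta_j-\theta_j\|\lesssim a\delta\kappa^{-3/2}.$$

Finally, $\Lambda_j=2+\sigma_j+o(h_j)\ge2+\delta_j/2$ and $j+N_j+1\le T$. So $j$ is a trap, a contradiction.

*Step 3: The lower bound on the sharpness.* Fix $\beta>0$. Consider an interval $[j,T]$ on which $\sigma_t\le-\beta$ and $h_t$ is small compared with $\beta$. By (8), $z_{t+1}^2\le(1-c\beta)z_t^2+C\varepsilon_t^3$. Summing this inequality, and then (7), gives

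$$\sum_{t=j}^Tz_t^2\le\frac C\beta\Big(z_j^2+\sum_{t=j}^T\varepsilon_t^3\Big),\qquad\sigma_{T+1}\ge\sigma_j+c\sum_{t=j}^T\varepsilon_t^2-\frac{Cz_j^2}\beta .\tag{15}$$

If $\sigma_T>-0.4$, then $\sigma_{T+1}\ge-0.6$ by (7). Otherwise take $\beta=0.4$ and the longest such interval with $j\ge t_{\rm edge}$. Then $\sigma_j\ge-1/2-o(1)$, and (15) gives $\sigma_{T+1}\ge-0.6$.

*Step 4: The layers remain nearly rank one.* By (6), (13) and the substitution $x=R/\eta$,

$$\sum_ta_t^2h_t^4\lesssim\sum_t\delta_t^2(R_{t+1}^2-R_t^2)\lesssim\eta^2\int_1^\infty x^{-1-2/k}\log^4x\,dx\lesssim\eta^2,$$

where the sums run over $[t_{\rm edge},T]$. Summing (9) therefore gives $\sum_t\|\Delta\phi_t\|^2=O(1)$, and $\|Z_t\|=O(1)$ for $t\le T+1$.

By (4), $\|A_l\|=O(1)$ for $l\ge2$. Lemma 1 then gives $W_l=a\,e_le_{l-1}^\top+O(1)$ for $l\ge2$, where we may take $e_1=\hat q$.

Each step lowers $\|W_1\|^2-a^2$ by at most $C(\|\Delta\phi\|^2+a^2h^4)$, because the terms linear in the gradient cancel. Hence $R^2\ge a^2-O(1)$.

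*Step 5: The first layer remains aligned.* Let $\varphi=o(1)$ be the angle between $u$ and $q$. Set

$$P=I-\hat u\hat u^\top,\qquad A=W_2^\top W_2-ZZ^\top,\qquad X=\operatorname{tr}(PA)=\|W_2P\|^2-\|PZ\|^2 .$$

By Step 4, $\|W_2P\|=a\sin\varphi+O(1)$ and $A'=a^2\hat q\hat q^\top+O(a)$. The updates of $W_2$ and $Z$ give

$$A'-A=\eta g^\parallel(qu^\top+uq^\top)-\Delta Z\,\Delta Z^\top+O(\|\Delta\phi\|^2+a^2h^4).$$

Since $Pu=0$,

$$X'-X\le\hat u^\top A'\hat u-\hat u'^\top A'\hat u'+C(\|\Delta\phi\|^2+a^2h^4).$$

The perturbation affects $\hat u'^\top A'\hat u'$ by $O(a^2h^4)$. Apart from it, $u'=u+\eta g^\parallel q$ with $0<\eta g^\parallel b=o(R)$. This rotates $\hat u$ toward $\hat q$ by less than $\varphi/2$. Along the rotation, $\hat u^\top A'\hat u$ has derivative at least $ca^2\varphi-Ca$.

There is therefore a constant $C_1$ with the following property. If $a\varphi\ge C_1$, then $X'-X\le C(\|\Delta\phi\|^2+a^2h^4)$, and these increments sum to $O(1)$. If $a\varphi<C_1$, then $a'\varphi'=O(1)$ and so $X'=O(1)$. It follows that $X=O(1)$ and $a\varphi=O(1)$ up to time $T+1$.

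By Steps 4 and 5, $\operatorname{dist}(\theta_{T+1},\mathcal M)\le\Gamma_1$ for a constant $\Gamma_1$ that does not depend on $\Gamma$. Taking $\Gamma=\max(\Gamma_0,\Gamma_1)$ and then $\eta$ small closes the induction.

### A.5 Limits

*Sharpness.* We have $\eta\lambda_1=2+\sigma+O(h)$ and $\delta_{t_{\rm edge}}\asymp\eta^{(k+1)/(k-1)}\log^2(1/\eta)$. So (13) gives $1.3\le\eta\lambda_1\le2+\eta$.

By (12), $R_t\to\infty$. Hence $a_t\to\infty$, $h_t\to0$ and $\limsup\sigma_t\le0$.

Fix $\beta>0$. If $\sigma_t\le-\beta$ for all large $t$, then (15) gives $\sum h_t^2<\infty$. By (14), $R_t$ would be bounded, which is false. Every sufficiently late excursion below $-\beta$ therefore starts at $-\beta-o(1)$, and by (15) it stays above $-\beta-o(1)$. Thus $\sigma_t\to0$ and $s_t\to2$. Lemma 2 now gives item 1.

*Rates.* Let $S_t=\sum_{t_{\rm edge}\le j<t}L_j^\parallel$. By (6), $R_t^2\sim2\eta\sum_{j<t}\mathcal L_j$. Since $a_t^2\asymp(R_t/\eta)^{2/k}=o(R_t^2)$, the second equation of (6) gives

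$$\sum_j(L_j^\parallel-L_j^\perp)=o\Big(\sum_j\mathcal L_j\Big).$$

So $\sum_{j<t}\mathcal L_j\sim2S_t$ and $R_t^2\sim4\eta S_t$. From $\eta\mu r_t/R_t^2\sim s_t\to2$ we get $r_t\sim8S_t/\mu$. Therefore

$$S_{t+1}-S_t\sim\frac B{r_t}\sim\frac{\mu B}{8S_t},\qquad\text{and hence}\qquad S_t\sim\tfrac12\sqrt{\mu Bt}.$$

This gives the stated asymptotics of the cumulative loss, of $\|w_t\|$ and of the layer norms. Finally, (13) gives $1/r\lesssim\mathcal L\lesssim\kappa^4/r$ and $r\|\omega\|^2\lesssim\kappa^4/r$. These yield the bounds on the last iterate and on its direction. $\blacksquare$

**Remark 1 (Gradient flow).** Under gradient flow the $A_l$ are conserved. As in Section A.2, the flow eventually stays in a tube around $\mathcal M$, with $R\to\infty$ and $R^2-a^2$ bounded. By (5), $\frac d{dt}R^2\sim2\mathcal L$ and $\frac d{dt}a^2=2(L^\parallel-L^\perp)+o(\mathcal L)$. Hence $\int L^\perp=o(\int\mathcal L)$. Then $S=\int L^\parallel$ satisfies $\dot S\sim B(2S)^{-D/2}$, and so $\int_0^t\mathcal L\asymp t^{2/(D+2)}$.

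## B Verification for the Logistic Loss

Use $\ell(z)=\ell(|z|)+z_-$, and integrate along $v$ first. After a change of variables in each part, the normal form holds with

$$\Phi(\omega)=\int_U\int_0^1\langle\omega,x\rangle^2(1-\lambda)\,p\big(x-\lambda\langle\omega,x\rangle v\big)\,d\lambda\,dx,$$

$$\Psi(\omega,\zeta)=\int_U\int_{\mathbb R}\ell(|\lambda|)\,p\big(x+(\zeta\lambda-\langle\omega,x\rangle)v\big)\,d\lambda\,dx .$$

The argument of $p$ has norm at least $\|x\|$, and $\ell(|\lambda|)$ decays exponentially. We may therefore differentiate under the integrals any number of times. The formulas for $H$ and $B$ follow, using $\int_{\mathbb R}\ell(|\lambda|)\,d\lambda=\pi^2/6$. Both are positive, since $p>0$ on a relatively open subset of $U$. The function $L$ is positive and convex, and it is smooth because $x$ has all moments.

For Assumption A.2, note that $L(w)\ge F(w):=\mathbb E(y\langle w,x\rangle)_-$. The function $F$ is convex and positively homogeneous, and $F(\hat w)\asymp\|\hat w-v\|^2$ near $v$. Also $F(-v)>0$. A zero of $F$ at a unit vector other than $\pm v$ would, by convexity, give zeros off the ray of $v$ arbitrarily close to $v$. So $F$ is positive on the unit sphere away from $v$, and compactness finishes the proof. $\blacksquare$

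## C Proof of Theorem 2

Suppose for a contradiction that $\mathcal L_t=o(t^{-1/2})$. Constants here may depend on the distribution, the architecture and $K$.

*Step 1: Isoperimetry.* Let $P=1/(1+e^{-f})$ and $\mathcal A=\{f>0\}$. When $\mathcal L$ is small, both $\mathcal A$ and its complement have probability at least a constant $c>0$. Since $\mathcal A$ is a cone, the same holds on every centered sphere. Moreover,

$$\ell''(f)\le|P-1_{\mathcal A}|\le\ell(|f|)\le\ell(yf).$$

The $L^1$ Poincaré inequality on the sphere of radius $\varrho$ in $\mathbb R^d$, $d\ge2$, states that $\inf_m\mathbb E|P-m|\le C_d\,\varrho\,\mathbb E\|\nabla P\|$ for Lipschitz $P$. For every constant $m$ we have $\mathbb E|1_{\mathcal A}-m|\ge c$. Averaging over the radius and using $\nabla P=\ell''(f)\nabla_xf$, we obtain for small $\mathcal L$

$$1\lesssim\big(\mathbb E[\ell''(f)\|x\|\|\nabla_xf\|]\big)^2\le\mathcal L\cdot\mathbb E[\ell''(f)\|x\|^2\|\nabla_xf\|^2].\tag{16}$$

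*Step 2: Small loss forces large sharpness.* For almost every $x$ we have $W_1^\top\nabla_{W_1}f=\nabla_xf\,x^\top$. Evaluate the Gauss–Newton form on the directions $W_1E_{ij}$, where $E_{ij}$ are the $d\times d$ matrix units, and sum over $i,j$. This bounds the last expectation in (16) by $d\|W_1\|^2\lambda^{\rm GN}$. That expectation is also $O(\|\theta\|^{2D})$. Hence

$$\lambda^{\rm GN}\|\theta\|^2\mathcal L\gtrsim1,\qquad\mathcal L\gtrsim\|\theta\|^{-2D}.\tag{17}$$

*Step 3: The norm grows slowly.* By Euler's identity,

$$-\langle\theta,\nabla\mathcal L\rangle\le D\,\mathbb E[-\ell'(|f|)|f|]=D\,\mathbb E[\ell(|f|)(d-\|x\|^2)]\le Dd\,\mathcal L .$$

The equality follows by differentiating $\mathbb E\,\ell(|f(\lambda x)|)$ at $\lambda=1$ in two ways. By (3) and (17), $\eta_t\lesssim\|\theta_t\|^2\mathcal L_t$. Thus, for large $t$,

$$\|\theta_t-\eta_t\nabla\mathcal L_t\|^2\le\|\theta_t\|^2+(2Dd+K)\eta_t\mathcal L_t\le(1+C\mathcal L_t^2)\|\theta_t\|^2 .$$

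Let $V_t=\sum_{j<t}\mathcal L_j^2$. Since the perturbations are summable, $\|\theta_t\|=O(e^{CV_t})$. Our supposition gives $V_t=o(\log t)$, so $\|\theta_t\|\le t^{o(1)}$. Then (17) gives $\mathcal L_t\ge t^{-o(1)}$, a contradiction. $\blacksquare$

## D Proof of Proposition 2

Here $u$, $Z$ and $W_2,\dots,W_D$ are scalars, and $\mathcal L$ is even in $Z$. With $m=\langle w,g\rangle$, the update is

$$u'=u(1+\eta rg^\parallel/u^2),\qquad W_l'=W_l(1+\eta m/W_l^2),\qquad Z'=(1-s_Z)Z .$$

The multiplier is $s_Z=(\eta b/R)\,\Xi(\omega,1/r)$, where $\Xi$ is smooth and even in $\omega$, and $\Xi(0,0)=\mu$.

Consider an orbit satisfying items 1–3. Along it $s_Z\to2$, $|W_l|\sim a$ and $R/a\to\infty$. Also $Z$ never vanishes, since otherwise $L^\perp$ would vanish from then on.

*Step 1: Volume expansion.* Use the logarithms of $|u|$, $|W_l|$ and $|Z|$ as coordinates, and write the Jacobian of one step as $I+V$. The normal form gives

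$$\frac{\partial m}{\partial\log|W_l|}=-(1+o(1))\mathcal L,\qquad\frac{\partial m}{\partial\log|Z|}=-2L^\perp+o(\mathcal L).$$

The row of $V$ for $u$ is $o(h^2)$, and the rows for the $W_l$ are $O(h^2)$. The row for $Z$ is $O(1)$, with $V_{ZZ}=O(\omega^2)=o(h^2)$. Moreover,

$$V_{ll}=\eta(L^\perp-3L^\parallel)/a^2+o(h^2),\qquad V_{lZ}=-2\eta L^\perp/a^2+o(h^2),\qquad V_{Zl}=2+o(1).$$

Together with (6), this gives

$$\log\det(I+V)=\sum_l(V_{ll}-V_{lZ}V_{Zl})+o(h^2)=(k+o(1))h^2-4k\log(a'/a).$$

By items 2 and 3, $\sum_{j<t}h_j^2\gtrsim t^{1/2-1/(2k)}\ge t^{1/4}$ and $\log a_t=O(\log t)$. From any sufficiently late starting time, the $t$-step Jacobian determinant therefore eventually exceeds $\exp(t^{1/5})$. The coordinates themselves are $O(t)$.

*Step 2: Injectivity.* Let $\Omega$ be the part of $\mathcal T_\Gamma$ where $a$ is large, $|s-2|\le0.1$ and $\mathcal L\le L(0)$. Steps from $\Omega$ have length at most $1$, so two points of $\Omega$ with the same image are within distance $2$. Between them, Lemma 2 shows that $I-\eta\nabla^2\mathcal L$ is within $1/2$ of the reflection in $Z$. The two points are therefore equal.

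*Step 3: Conclusion.* Fix integers $n$ and $\Gamma$. Consider the points whose orbits stay in $\Omega$ and, for all $t\ge n$, have Jacobian determinant at least $\exp(t^{1/5})$ and coordinates at most $nt$ in absolute value. By injectivity and change of variables, this set has measure $O((nt)^{D+1}\exp(-t^{1/5}))$ in the logarithmic coordinates, for every $t\ge n$. Hence it is null.

Every orbit satisfying items 1–3 eventually enters one of these countably many null sets. The GD map is real-analytic on $\{w\neq0\}$. Its Jacobian determinant tends to $1$ at the origin, which lies in the closure of every component of that set. The determinant is therefore nonzero almost everywhere, so preimages of null sets are null. $\blacksquare$
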